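# Monte Carlo Filtering in Few Rounds of Simulation: Minimax Rates for Matérn Kernel Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel Monte Carlo filter simulates transitions from states that are fixed in advance, so all of its simulator calls can be made in one parallel round. A particle filter uses one round per time step. We determine the best accuracy for every fixed number $R$ of rounds. States lie in $[0,1]^d$, and errors are measured in the RKHS of a Matérn kernel of smoothness $\nu$. We assume that the transitions map bounded functions boundedly into this RKHS, that the filter is exponentially stable, and that the likelihood can be evaluated. With $n$ calls per time step and any horizon $T>R$, the minimax mean squared error is of order

$$n^{-1}+n^{-\frac{2\nu}{2\nu+d}-(R-1)\frac{2\nu}{\nu+d}}.$$

There are no logarithmic factors, and the constants do not depend on $T$. For the Laplacian kernel, exactly $d+1$ rounds are needed to reach the Monte Carlo rate on this class. The optimal filter completes its simulation before seeing any observation.

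## 1 Introduction

Kernel embeddings represent a probability distribution as an element of a reproducing kernel Hilbert space (RKHS). Kanagawa et al. (2014) used them to build the *kernel Monte Carlo filter* for state-space models whose transitions can be simulated. Their Theorem 1 concerns the prediction step. If a weighted sample has squared RKHS error $O(n^{-b})$ and its squared weights sum to $O(n^{-c})$, then, under a smoothness condition, simulating once from each point gives squared error $O(n^{-\min(b,c)})$.

This filter has an unusual feature. It does not resample, and at every time it simulates from the same training states. No simulator call depends on the result of another, so the calls for the whole horizon can run at once. This is valuable when the simulator is slow and many processors are available. The later version of the filter (Kanagawa et al. 2016) improves the prediction step by resampling, which makes the simulation sequential again.

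This paper asks how much accuracy is lost by simulating in one round, and how many rounds recover it. For Matérn kernels and the smooth, stable models defined in Section 4, we give the following answers.

- **A lower bound for all methods.** In one round, the worst-case squared error is at least of order $n^{-2\nu/(2\nu+d)}$, even if the observation model is known. Each further round gains at most a factor $n^{-2\nu/(\nu+d)}$.
- **A filter that attains it.** Given the likelihood, a kernel Monte Carlo filter with suitably chosen simulation points matches the lower bound for every fixed $R$, uniformly in time.

Thus a finite number of rounds, determined by $d/\nu$, gives the rate $n^{-1}$ over any horizon.

Section 2 discusses earlier work, and Section 3 collects facts about embeddings. Section 4 presents the setup and the filter, and Section 5 states the results. Section 6 constructs the hard models and proves the lower bounds. The upper bound is proved in the supplementary materials.

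## 2 Related Work

Kanagawa et al. (2014; 2016) prove upper bounds for their sampling and resampling procedures. Rates for the correction step are given by Fukumizu, Song, and Gretton (2013) and Xu et al. (2022). Minimax rates are known for a single embedding (Tolstikhin, Sriperumbudur, and Muandet 2017) and for a conditional embedding under a fixed input distribution (Li et al. 2022). These results do not address the number of rounds. Our one-round exponent is the classical one for pointwise regression (Stone 1980). To our knowledge, the exponents for $R\ge2$ and their time-uniform attainment are new.

Particle filters attain the rate $n^{-1}$ uniformly in time under mixing conditions (Del Moral 2004). They use $T$ rounds, or order $\log n$ rounds if restarted on windows long enough to forget the initial state. The parallel smoother of Corenflos, Chopin, and Särkkä (2022) has $O(\log T)$ stages, but it evaluates transition densities.

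The closest lower bounds come from reinforcement learning. Zanette (2021) and Xiao et al. (2022) separate passive from adaptive data collection. Johnson, Pike-Burke, and Rebeschini (2024) show that sample-efficient policy evaluation with $D$ linear features can require $\Omega(\log\log D)$ batches. Those results separate polynomial from superpolynomial cost, whereas we find the exact rate for each number of rounds.

We borrow three ideas. The hard models are a statistical form of pointer chasing (Nisan and Wigderson 1993). The first round allocates samples as in multilevel Monte Carlo (Giles 2008). The upper bound uses a recursion modeled on the parareal method (Lions, Maday, and Turinici 2001), although our algorithm never computes this recursion.

## 3 Matérn Embeddings of Distributions

Let $\mathcal X=[0,1]^d$, and let $U$ be the uniform distribution on it. Let $k$ be a Matérn kernel of smoothness $\nu>0$ with $k(x,x)=1$. Its spectral density is comparable to $(1+|\omega|)^{-2\nu-d}$. The case $\nu=1/2$ is the Laplacian kernel with the Euclidean distance.

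Write $\mathcal H$ for the RKHS on $\mathcal X$ and $\phi(x)=k(\cdot,x)$. A finite signed measure $\mu$ has total variation norm $\|\mu\|_1$ and embedding $m_\mu=\int\phi\,d\mu$. We write $\mu f=\int f\,d\mu$. A transition kernel $P$ acts on functions by $Pf$ and on measures by $\mu P$.

We use two scaling facts, for $0<\ell\le1$. First, if $b$ is smooth and compactly supported, then scaling its Fourier transform gives

$$\|b((\cdot-y)/\ell)\|_{\mathcal H}\le C\ell^{-\nu}.\tag{1}$$

Second, suppose that $\mu$ is supported in a cube of side $\ell$ and annihilates polynomials of degree at most $\bar\nu=\lceil\nu\rceil$. By Taylor's theorem, its Fourier transform is bounded by $C\|\mu\|_1\min\{1,(\ell|\omega|)^{\bar\nu+1}\}$. Integrating the square against the spectral density gives

$$\|m_\mu\|_{\mathcal H}\le C\|\mu\|_1\ell^\nu.\tag{2}$$

**Interpolation.** For $j\ge0$, partition $\mathcal X$ into dyadic cubes of side $2^{-j}$, and put $N_j=(2^{-j}/\bar\nu)\mathbb Z^d\cap\mathcal X$. These grids are nested. Let $I_j(x,\cdot)$ be the signed measure that performs tensor-product Lagrange interpolation at $x$, using the $(\bar\nu+1)^d$ nodes in the closure of the cube of $x$. By (2),

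$$\|I_j(x,\cdot)\|_1\le C,\qquad \|\phi(x)-m_{I_j(x,\cdot)}\|_{\mathcal H}\le C2^{-j\nu}.\tag{3}$$

For $j\ge1$, let $S_j(x,\cdot)$ be the uniform distribution on the union of the node sets used at $x$ on levels $j$ and $j-1$.

## 4 Kernel Monte Carlo Filter with $R$ Rounds

Let $x_0\sim U$ and $x_t\sim P_t(x_{t-1},\cdot)$ for $1\le t\le T$. The dependence on $t$ may come from a given sequence of controls. An unknown initial distribution is the case in which $P_1(x,\cdot)$ does not depend on $x$.

Fix observations $z_{1:T}$, and write $g_t(x)=p(z_t|x)$. The posteriors satisfy $\pi_0=U$ and $\pi_t=\pi_{t-1}Q_t$, where

$$Q_t(x,dy)=P_t(x,dy)\,\bar g_t(y),\qquad \bar g_t=g_t/(\pi_{t-1}P_tg_t).$$

Put $Q_{s,t}=Q_{s+1}\cdots Q_t$, with $Q_{t,t}$ the identity, and

$$\bar Q_{s,t}(x,\cdot)=Q_{s,t}(x,\cdot)-Q_{s,t}1(x)\,\pi_t.$$

Fix $L\ge2\|1\|_{\mathcal H}$, $A\ge2$ and $0<\rho<1$. The class $\mathcal M_T$ consists of the models that satisfy two conditions.

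**(A1) Smoothness.** For all $t$ and all bounded measurable $f$, $\|P_tf\|_{\mathcal H}\le L\|f\|_\infty$.

**(A2) Stability.** For all $s\le t$ and all $x$,

$$\bar g_t\le A,\qquad A^{-1}\le Q_{s,t}1\le A,\qquad \|\bar Q_{s,t}(x,\cdot)\|_1\le A\rho^{t-s}.$$

Condition (A1) holds if $P_t(x,dy)=p_t(y|x)\lambda_t(dy)$ for some measure $\lambda_t$ with $\int\|p_t(y|\cdot)\|_{\mathcal H}\lambda_t(dy)\le L$. It allows atoms, such as the one in the third synthetic model of Kanagawa et al. (2014).

Condition (A2) is the usual stability estimate for particle filters. For fixed $T$, it holds with some $A$ whenever $\sup g_t/\inf g_t$ is bounded. If the transitions also satisfy a multi-step mixing condition, its constants can be taken independent of $T$ (Del Moral 2004).

**Rounds.** A *call* to $P_t$ at an input $x$ returns a fresh draw from $P_t(x,\cdot)$. In each round, a method chooses at most $n$ inputs for every $t$, and then receives all the replies. Its choices may be randomized and may depend on earlier rounds. The method knows the functions $g_t$, but it learns about the transitions only through calls. Define

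$$\mathcal R(n,R,T)=\inf_{R\text{-round methods}}\ \sup_{\mathcal M_T}\ \max_{1\le t\le T}\ \mathbf E\|\hat m_t-m_{\pi_t}\|_{\mathcal H}^2.$$

The filter of Kanagawa et al. (2014) is a one-round method when its training sample is independent of the unknown test dynamics. Below, $C$ and $c$ denote positive constants that depend only on $k,d,R,L,A,\rho$.

### Proposed Algorithm

The first $R-1$ rounds serve only to choose the inputs of the last round. Put

$$\beta=\min(\nu,d/2),\qquad J=\Big\lceil\frac{\log_2n}{\beta+d}\Big\rceil,\qquad K_j=\big\lceil2^{J\beta+3d(J-j)/4}\big\rceil.$$

**Tabulation Step.** If $R\ge2$, the first round calls each $P_t$ exactly $K_j$ times at every $v\in N_j$, for $1\le j\le J$. We refer to these replies as the *table* at time $t$. Let $\hat P_{t,j}(v,\cdot)$ be the empirical distribution of the level-$j$ replies at $v$. Define the Markov kernel

$$M_t=\sum_{j=1}^J\alpha_jS_j\hat P_{t,j},\qquad \alpha_j\propto2^{-j\beta/2},\qquad \sum_j\alpha_j=1.$$

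It moves a point to a nearby node on a random level and returns a stored reply from that node.

**Design Step.** Set $q_t^0=q_0^r=U$ for all $t$ and $r$. In round $r<R$, call each $P_t$ at $n$ independent inputs from $q_{t-1}^{r-1}$. Let $o_t^r$ be the empirical distribution of these $n$ replies. Then compute, without further simulation,

$$q_t^r=\tfrac14\big[o_t^r+(U+q_{t-1}^{r-1}+q_{t-1}^r)M_t\big],\qquad t=1,\dots,T.\tag{4}$$

**Sampling Step.** Put $J_*=\lceil(\log_2n)/(2\nu+d)\rceil$ and $K_*=\lceil2^{2\nu J_*}\rceil$. In round $R$, call each $P_t$ at $n$ independent inputs from $q_{t-1}^{R-1}$, and at $K_*$ copies of every node of $N_{J_*}$. Denote all these inputs by $X_{t,i}$ and their replies by $Y_{t,i}$.

**Prediction and Correction Steps.** For a signed measure $\mu$, define

$$\mathcal E_t(\mu)^2=\min_w\Big\{\Big\|m_\mu-\sum_iw_i\phi(X_{t,i})\Big\|_{\mathcal H}^2+\sum_iw_i^2\Big\}.\tag{5}$$

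These are the two terms that appear in Theorem 1 of Kanagawa et al. (2014). The minimizer is $w_t(\mu)=(G_t+\mathrm{Id})^{-1}(m_\mu(X_{t,i}))_i$, where $G_t$ is the Gram matrix of the inputs. It is linear in $\mu$.

Let $\hat g_t$ be the likelihood or a learned approximation of it. To estimate $m_{\pi_t}$, put $\tau=\lceil\log^2n\rceil$ and $s_0=\max(0,t-\tau)$. Start from $\hat\mu_{s_0}=U$ and iterate

$$\hat\mu_s=\sum_iw_{s,i}(\hat\mu_{s-1})\,\hat g_s(Y_{s,i})\,\delta_{Y_{s,i}},\qquad s_0<s\le t.\tag{6}$$

The output $\hat m_t$ is the projection of $m_{\hat\mu_t}/(\hat\mu_t1)$ onto the unit ball of $\mathcal H$. It is zero if the denominator vanishes.

**Complexity.** Since $\sum_j|N_j|K_j\le C2^{J(\beta+d)}\le Cn$ and $|N_{J_*}|K_*\le Cn$, the algorithm makes at most $Cn$ calls per time step in total. No call depends on the observations, and the constants $L,A,\rho$ need not be known. The Gram matrices can be factorized in advance, at cost $O(n^3)$ each. Our results count rounds of simulation, not the depth of this arithmetic.

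## 5 Theoretical Analysis

Define

$$\kappa=\frac{\nu}{2\nu+d},\qquad \eta=\frac{\nu}{\nu+d},\qquad \varepsilon_{n,R}=n^{-1/2}+n^{-\kappa-(R-1)\eta}.$$

**Theorem 1.** *Fix $\nu>0$, $d\ge1$ and $R\ge1$. For the class defined by (A1) and (A2), all $n\ge2$ and all $T>R$,*

$$c\,\varepsilon_{n,R}^2\le\mathcal R(n,R,T)\le C\,\varepsilon_{n,R}^2.$$

Solving $\kappa+(R-1)\eta\ge1/2$ gives the number of rounds needed for the Monte Carlo rate.

**Corollary 1.** *In the setting of Theorem 1, $\mathcal R(n,R,T)=O(n^{-1})$ if and only if*

$$R\ge1+\Big\lceil\frac{d(\nu+d)}{2\nu(2\nu+d)}\Big\rceil.$$

Thus one round never suffices, and two suffice exactly when $\nu/d\ge(\sqrt{17}-1)/8$. For the Laplacian kernel the threshold is $d+1$. With this kernel and $d=3$, the squared errors for one to four rounds are $n^{-1/4}$, $n^{-15/28}$, $n^{-23/28}$ and $n^{-1}$.

The two exponents have different origins. Measuring a change of size $h$ in a probability takes $h^{-2}$ calls, which gives $\kappa$. Discovering the destination of a transition of probability $h$ takes only $h^{-1}$ calls, which gives $\eta$. An optimal method uses its early rounds for discovery and pays for measurement only once.

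The upper bound in Theorem 1 follows from the next result, with $\gamma=0$ and with $n$ reduced by a constant factor.

**Theorem 2.** *Assume (A1) and (A2), and let $n\ge2$. Suppose that the functions $\hat g_t$ are fixed independently of the simulation, and that $\|\hat g_t-g_t\|_\infty\le\gamma\,\pi_{t-1}P_tg_t$ for all $t$, where $0\le\gamma\le\tau^{-2}$. Then the filter of Section 4 satisfies*

$$\max_{1\le t\le T}\mathbf E\|\hat m_t-m_{\pi_t}\|_{\mathcal H}^2\le C(\varepsilon_{n,R}^2+\gamma^2).$$

Finally, we compare (A1) with the smoothness condition of Kanagawa et al. (2014). They require that $\theta_t(x,x')=\langle m_{P_t(x,\cdot)},m_{P_t(x',\cdot)}\rangle_{\mathcal H}$ belong to $\mathcal H\otimes\mathcal H$.

The little Grothendieck theorem (see Pisier 2012) states that a bounded operator $u:C(\mathcal X)\to\mathcal H$ satisfies $\sum_i\|uf_i\|^2\le\frac\pi2\|u\|^2\|\sum_if_i^2\|_\infty$. For an orthonormal basis $(f_i)$ of $\mathcal H$, we have $\sum_if_i^2=1$ and $\theta_t=\sum_iP_tf_i\otimes P_tf_i$. Hence (A1) implies

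$$\|\theta_t\|_{\mathcal H\otimes\mathcal H}\le2L^2.\tag{A1$'$}$$

Our lower bound therefore holds under their condition. For the upper bound, some strengthening of that condition is necessary.

**Proposition 1.** *If (A1) is replaced by (A1′), the minimax risk for $T>R$ is at least $c\,n^{-2R\kappa}$. This is of larger order than $\varepsilon_{n,R}^2$ whenever $2\le R<1/(2\kappa)$.*

## 6 Hard Models

Throughout this section $g_t\equiv1$, so $Q_t=P_t$. Let $\sigma$ be a uniform random sign, and let $y_1,\dots,y_R$ be uniform on $[1/4,3/4]^d$, all independent.

Fix a smooth function $b$ supported in $[-1/4,1/4]^d$, with $0\le b\le1=b(0)$. Put $b_j(x)=b((x-y_j)/\ell_j)$ for widths $\ell_j\le1$ specified below. For each fixed $x$,

$$\Pr\{b_j(x)\ne0\}\le\ell_j^d.\tag{7}$$

Let $\Lambda(dy)=\operatorname{sign}(y^{(1)}-1/2)\,U(dy)$, where $y^{(1)}$ is the first coordinate. Since the spectral density is positive, $m_\Lambda\ne0$. Let $a>0$ be a sufficiently small constant.

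**Model 1.** Put $s=T-R$. Let $P_t(x,\cdot)=U$ for $t<s$, and

$$\begin{aligned}
P_s(x,\cdot)&=\delta_{y_1},\\
P_{s+j}(x,\cdot)&=U+h_jb_j(x)(\delta_{y_{j+1}}-U),\qquad 1\le j<R,\\
P_T(x,\cdot)&=U+\sigma h_Rb_R(x)\Lambda.
\end{aligned}$$

Here $\ell_j=n^{-1/(\nu+d)}$ for $j<R$, $\ell_R=n^{-1/(2\nu+d)}$, and $h_j=a\ell_j^\nu$. Thus

$$nh_j\ell_j^d=a\quad(j<R),\qquad nh_R^2\ell_R^d=a^2.\tag{8}$$

### Proof of the Lower Bound in Theorem 1

*Membership in the class.* By (1), $\|P_tf\|_{\mathcal H}\le(\|1\|_{\mathcal H}+Ca)\|f\|_\infty$, so (A1) holds for small $a$. Any two rows of any $P_t$ differ by at most $2a$ in $\|\cdot\|_1$. Hence $P_t$ contracts differences of probability measures by the factor $a$, and (A2) holds when $a\le\rho$.

*Separation.* We have $\pi_s=\delta_{y_1}$ and $b_j(y_j)=1$. By induction, $\pi_{s+j-1}(\{y_j\})\ge h_1\cdots h_{j-1}$. Therefore

$$m_{\pi_T}=m_U+\sigma h\,m_\Lambda,\qquad h:=h_R\,\pi_{T-1}b_R\ge h_1\cdots h_R.\tag{9}$$

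Given any method, let $\hat\sigma$ be the sign of $\langle\hat m_T-m_U,m_\Lambda\rangle$, with ties broken arbitrarily. If $\hat\sigma\ne\sigma$, the error is at least $h\|m_\Lambda\|_{\mathcal H}$.

*A modified experiment.* Run the same method with one change: in round $r$, every call to $P_{s+j}$ with $j\ge r$ is answered by a draw from $U$.

In this experiment, the replies in round $r$ use only the parameters $y_1,\dots,y_r$. Hence the inputs of round $r$ are independent of $y_r,\dots,y_R$. The whole transcript is independent of $\sigma$, so $\hat\sigma\ne\sigma$ with probability $1/2$.

*Comparison.* Let $\mathbf P'$ and $\mathbf P$ be the joint laws of the parameters, the transcript and the output in the modified and true experiments. For $a\le1/2$ and $j<R$,

$$\mathrm{KL}(U\,\|\,P_{s+j}(x,\cdot))=-\log(1-h_jb_j(x))\le2h_j\mathbf 1\{b_j(x)\ne0\}.$$

For the last step,

$$\mathrm{KL}(U\,\|\,P_T(x,\cdot))=-\tfrac12\log(1-h_R^2b_R(x)^2)\le h_R^2\mathbf 1\{b_R(x)\ne0\}.$$

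By the chain rule, $\mathrm{KL}(\mathbf P'\|\mathbf P)$ is the $\mathbf P'$-expectation of the sum of these divergences over the modified calls. The input of each such call is independent of the relevant $y_j$. So (7) and (8) give $\mathrm{KL}(\mathbf P'\|\mathbf P)\le2R^2a$.

For $a\le1/(16R^2)$, Pinsker's inequality yields $\mathbf P(\hat\sigma\ne\sigma)\ge1/4$. By (9), the risk averaged over the parameters is at least

$$c\,(h_1\cdots h_R)^2\ge c'\,n^{-2\kappa-2(R-1)\eta}.$$

*The term $n^{-1}$.* Take $P_t(x,\cdot)=U$ for $t<T$ and $P_T(x,\cdot)=U+\sigma an^{-1/2}\Lambda$. Compare with the experiment in which all replies are uniform. The divergence is at most $Ra^2$, and the same argument gives risk at least $c/n$. ∎

### Proof of Proposition 1

Choose a bounded function $\psi$ supported in $[-1/4,1/4]^d$, with integral one and vanishing moments of orders $1,\dots,\bar\nu$.

**Model 2.** In Model 1, change only the steps with $1\le j<R$. Put $h_j=an^{-\kappa}$, $\ell_j^d=n^{\kappa-1}$ and $\ell_0^d=n^{-\kappa}$. Replace $\delta_{y_{j+1}}-U$ by

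$$\lambda_j(dy)=\delta_{y_{j+1}}(dy)-\ell_0^{-d}\psi\big((y-y_{j+1})/\ell_0\big)\,U(dy).$$

The continuous part of each new row has density at least $1-a\|\psi\|_\infty\ge1/2$, so these are Markov kernels. By (1) and (2),

$$h_j\|b_j\|_{\mathcal H}\|m_{\lambda_j}\|_{\mathcal H}\le Ch_j\ell_j^{-\nu}\ell_0^\nu=Ca.$$

Expanding $\theta_{s+j}$ into four tensor products gives $\|\theta_{s+j}\|\le(\|1\|_{\mathcal H}+Ca)^2$, so (A1′) holds. Rows differ by at most $Ca$, so (A2) holds.

The divergence of a modified call to a new step is at most $2\|\psi\|_{L^1}h_j\mathbf 1\{b_j(x)\ne0\}$. Equations (8) and (9) remain valid. The preceding proof therefore applies for small $a$, now with $h_1\cdots h_R=a^Rn^{-R\kappa}$. ∎

## 7 Conclusions

For Matérn embeddings of models satisfying (A1) and (A2), with an evaluable likelihood, we have found the exact trade-off between accuracy and rounds of simulation. Simulating from fixed states loses a polynomial factor in the worst case. A number of rounds that depends only on $d/\nu$ removes this loss at every horizon.

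The loss comes from posteriors that put mass on small regions not known in advance. If all posteriors have densities bounded by a constant, the proof of Lemma 3 below, with $\xi=\pi_{t-1}$, shows that one round is enough. Under the weaker condition (A1′), we have proved only a lower bound, and the exact rate remains open.

## Supplementary Materials: Proof of Theorem 2

We first show that the atoms of $q_t^r$ admit signed weights that approximate $\pi_t$ well. These weights depend on the unknown model. Only their existence is needed, because the minimization (5) does at least as well. We then control the accumulation of errors over time.

The error is always at most 2, so we may assume that $n$ exceeds a constant.

### A. Two Norms

For a random signed measure $\mu$ and a random signed kernel $B$, put

$$[\![\mu]\!]=\sup_F\big(\mathbf E\|\mu F\|^2\big)^{1/2},\qquad [\![B]\!]=\sup_x[\![B(x,\cdot)]\!].$$

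The supremum is over deterministic measurable maps $F$ from $\mathcal X$ into the unit ball of any separable Hilbert space. Clearly $[\![\mu]\!]^2\le\mathbf E\|\mu\|_1^2$.

**Lemma 1.** *If $\mu$ and $B$ are independent, then $[\![\mu B]\!]\le[\![\mu]\!]\,[\![B]\!]$.*

*Proof.* Regard $x\mapsto BF(x)$ as a deterministic map into the Hilbert space of square-integrable functions of the randomness of $B$. Its values have norm at most $[\![B]\!]$. Apply the definition of $[\![\mu]\!]$ to this map and use Fubini's theorem. ∎

For a random signed measure $\xi$ and a random probability measure $q$, put

$$\chi(\xi|q)=\Big(\mathbf E\int(d\xi/dq)^2\,dq\Big)^{1/2},$$

with value $\infty$ unless $\xi\ll q$ almost surely. This satisfies the triangle inequality in $\xi$, and $\mathbf E\|\xi\|_1^2\le\chi(\xi|q)^2$. If $q\ge\alpha q'$ for a constant $\alpha>0$, then $\chi(\xi|q)\le\alpha^{-1/2}\chi(\xi|q')$.

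By (A1) and the reproducing property, every finite signed measure satisfies

$$\|\mu P_t\|_1\le L\|m_\mu\|_{\mathcal H}.\tag{10}$$

### B. The Design Step

**Lemma 2.** *For $0\le r<R$ and $0\le t\le T$, there are signed measures $\xi_t^r$, determined by the model and the first $r$ rounds, such that*

$$\chi(\xi_t^r|q_t^r)\le C,\qquad [\![\xi_t^r-\pi_t]\!]\le C(n^{-1/2}+2^{-rJ\beta}).$$

*Proof.* For $r=0$, take $\xi_t^0=0$. Suppose now that $R\ge2$.

**Step 1: reweighting the table.** Let $D_{t,j}=(I_j-I_{j-1})Q_t$. By (3) and (10),

$$\|D_{t,j}(x,\cdot)\|_1\le C2^{-j\beta},\qquad |D_{t,j}(x,\cdot)|\le C\,S_jP_t(x,\cdot).$$

Thus $D_{t,j}(x,\cdot)$ has a density $a_{t,j}(x,\cdot)$ with respect to $S_jP_t(x,\cdot)$, and this density is bounded by $C$. It can be chosen jointly measurable, because $S_j$ has finitely many distinct rows. Combining the two bounds gives

$$\int a_{t,j}(x,y)^2\,S_jP_t(x,dy)\le C2^{-j\beta}.\tag{11}$$

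Let $j_0\ge1$ be a constant chosen below, and take $n$ so large that $J>j_0$. Define

$$\begin{aligned}
\hat D_{t,j}(x,dy)&=a_{t,j}(x,y)\,S_j\hat P_{t,j}(x,dy),\qquad \hat D_t=\sum_{j_0<j\le J}\hat D_{t,j},\\
B_t(x,dy)&=\bar g_t(y)\,I_{j_0}\hat P_{t,j_0}(x,dy).
\end{aligned}$$

Jensen's inequality and (11) give $[\![\hat D_{t,j}]\!]\le C2^{-j\beta/2}$.

Next, let $(\xi,q)$ be independent of the table at time $t$, with $\xi\ll q$. For any bounded $f$, the Cauchy–Schwarz inequality gives

$$|\xi\hat D_{t,j}f|^2\le\big(qS_j\hat P_{t,j}f^2\big)\iint\Big(\frac{d\xi}{dq}(x)\Big)^2a_{t,j}(x,y)^2\,S_j\hat P_{t,j}(x,dy)\,q(dx).$$

By duality, independence and (11),

$$\chi(\xi\hat D_{t,j}\,|\,qS_j\hat P_{t,j})\le C2^{-j\beta/2}\chi(\xi|q).$$

Since $\alpha_j\ge c2^{-j\beta/2}$, it follows that $\chi(\xi\hat D_{t,j}|qM_t)\le C2^{-j\beta/4}\chi(\xi|q)$.

The constants so far do not depend on $j_0$. Summing over $j>j_0$, we can therefore fix $j_0$ so that

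$$[\![\hat D_t]\!]\le\tfrac14,\qquad \chi(\xi\hat D_t|qM_t)\le\tfrac14\chi(\xi|q).\tag{12}$$

The distribution $US_{j_0}$ gives every node of $N_{j_0}$ mass at least $c$, and $\alpha_{j_0}\ge c$. Hence

$$|B_t(x,\cdot)|\le C\,UM_t\quad\text{for every }x.\tag{13}$$

**Step 2: accuracy of the reweighted table.** For fixed $x$ and $F$, the vector $\hat D_{t,j}F(x)$ is a sum of independent terms, and its mean is $D_{t,j}F(x)$. Adding variances and using (11) and $\beta\le d/2$, we obtain

$$[\![\hat D_{t,j}-D_{t,j}]\!]^2\le C2^{-j\beta}/K_j\le C2^{-2J\beta}2^{-(J-j)d/4}.$$

Similarly, $[\![B_t-I_{j_0}Q_t]\!]^2\le C/K_{j_0}\le C2^{-2J\beta}$. By (3) and (10), $[\![Q_t-I_JQ_t]\!]\le C2^{-J\beta}$. Summing the errors gives

$$[\![Q_t-B_t-\hat D_t]\!]\le C2^{-J\beta}.\tag{14}$$

**Step 3: the recursion.** For $r\ge1$, put $\xi_0^r=U$. Let $(X_i,Y_i)_{i\le n}$ be the inputs and replies that define $o_t^r$. Set

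$$W_t^r=\frac1n\sum_{i=1}^n\frac{d\xi_{t-1}^{r-1}}{dq_{t-1}^{r-1}}(X_i)\,\bar g_t(Y_i)\,\delta_{Y_i},$$

$$\xi_t^r=W_t^r+(\pi_{t-1}-\xi_{t-1}^{r-1})B_t+(\xi_{t-1}^r-\xi_{t-1}^{r-1})\hat D_t.\tag{15}$$

By (4) and (15), the measures $q_{t-1}^{r}$ and $\xi_{t-1}^{r}$, for all $r$, involve only calls to $P_1,\dots,P_{t-1}$. The inputs of these calls are chosen using only replies at earlier times. These measures are therefore jointly independent of the table at time $t$.

Write $\chi_t^r=\chi(\xi_t^r|q_t^r)$. By Cauchy–Schwarz, $\chi(W_t^r|o_t^r)\le A\chi_{t-1}^{r-1}$. Compare the other terms of (15) with the corresponding components of (4), using (12) and (13). Each component has weight $1/4$, so

$$\chi_t^r\le2A\chi_{t-1}^{r-1}+C(1+\chi_{t-1}^{r-1})+\tfrac12\chi_{t-1}^{r-1}+\tfrac12\chi_{t-1}^r.$$

Since $\chi_t^0=0$ and $\chi_0^r=1$ for $r\ge1$, induction on $r$ gives $\sup_t\chi_t^r\le C$. In particular, the densities used to define $W_t^r$ exist.

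Finally, put $e_t^r=\xi_t^r-\pi_t$. Subtracting $\pi_t=\pi_{t-1}Q_t$ from (15) gives

$$e_t^r=(W_t^r-\xi_{t-1}^{r-1}Q_t)+e_{t-1}^{r-1}(Q_t-B_t-\hat D_t)+e_{t-1}^r\hat D_t.$$

Given the earlier rounds, the first term is a centered average of $n$ independent terms. Its norm $[\![\cdot]\!]$ is at most $A\chi_{t-1}^{r-1}n^{-1/2}$. By Lemma 1, (12) and (14),

$$[\![e_t^r]\!]\le Cn^{-1/2}+C2^{-J\beta}[\![e_{t-1}^{r-1}]\!]+\tfrac14[\![e_{t-1}^r]\!].$$

We have $[\![e_t^0]\!]\le1$, and $e_0^r=0$ for $r\ge1$. Induction on $r$ completes the proof. ∎

### C. The Sampling Step

**Lemma 3.** *For every $1\le t\le T$,*

$$\sup_x\mathcal E_t(\delta_x)\le Cn^{-\kappa},\qquad \mathbf E\,\mathcal E_t(\pi_{t-1})^2\le C\varepsilon_{n,R}^2.$$

*Proof.* By (5), $\mathcal E_t(\mu)$ is the distance from $(m_\mu,0)$ to a linear subspace. Hence $\mathcal E_t$ is a seminorm.

Divide each coefficient of $I_{J_*}(x,\cdot)$ equally among the $K_*$ copies of its node, and call the resulting weight vector $u(x)$. The map

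$$F(x)=\big(\phi(x)-m_{I_{J_*}(x,\cdot)},\ u(x)\big)$$

is deterministic. By (3),

$$\|F(x)\|\le C(2^{-J_*\nu}+K_*^{-1/2})\le Cn^{-\kappa}.$$

Using the weights $\int u\,d\mu$ in (5) shows that $\mathcal E_t(\mu)\le\|\mu F\|$ for every $\mu$. This proves the first claim.

For the second, let $\xi=\xi_{t-1}^{R-1}$ and $q=q_{t-1}^{R-1}$. Give each of the $n$ random inputs the weight $n^{-1}(d\xi/dq)(X_{t,i})$, and give the grid inputs weight zero. Each term in (5) then has expectation at most $\chi(\xi|q)^2/n$. Consequently, by Lemma 2,

$$\begin{aligned}
\big(\mathbf E\,\mathcal E_t(\pi_{t-1})^2\big)^{1/2}&\le\big(\mathbf E\,\mathcal E_t(\xi)^2\big)^{1/2}+Cn^{-\kappa}[\![\pi_{t-1}-\xi]\!]\\
&\le C\big(n^{-1/2}+n^{-\kappa-(R-1)\beta/(\beta+d)}\big).
\end{aligned}$$

If $R=1$ or $\nu\le d/2$, this is the claim. Otherwise $\kappa>1/4$ and $\beta/(\beta+d)=1/3$, so the bound is at most $Cn^{-1/2}$. ∎

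### D. Uniformity in Time

Fix $t$, and condition on all the randomness except the last-round replies. Until the final step, expectations and norms are conditional.

Multiplying $\hat g_s$ by a positive constant does not change the output. We may therefore assume that $\|\hat g_s-\bar g_s\|_\infty\le\gamma$, so that $|\hat g_s|\le A+1$. By linearity, (6) reads $\hat\mu_s=\hat\mu_{s-1}\hat Q_s$, where

$$\hat Q_s(x,\cdot)=\sum_iw_{s,i}(\delta_x)\,\hat g_s(Y_{s,i})\,\delta_{Y_{s,i}}.$$

The kernels $V_s=\hat Q_s-Q_s$ are independent over $s$.

**Step 1: one-step errors.** Let $\mu$ be a fixed probability measure. By (10), the mean of $\mu V_s$ has total variation at most $C\mathcal E_s(\mu)+\gamma$. By independence of the replies, its centered part has norm $[\![\cdot]\!]$ at most $(A+1)\|w_s(\mu)\|_2\le C\mathcal E_s(\mu)$. With Lemma 3, this gives

$$[\![\mu V_s]\!]\le C\mathcal E_s(\mu)+\gamma,\qquad [\![V_s]\!]\le\zeta:=C(n^{-\kappa}+\gamma).\tag{16}$$

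Since $\gamma\le\tau^{-2}$, we have $\tau\zeta\to0$ as $n\to\infty$, uniformly in $\gamma$.

**Step 2: the numerator.** For $s_0\le s\le t$, telescoping gives

$$\hat\mu_s=UQ_{s_0,s}+\sum_{i=s_0+1}^s\hat\mu_{i-1}V_iQ_{i,s}.\tag{17}$$

By (A2), Lemma 1 and induction, $[\![\hat\mu_s]\!]\le2A$ once $2A\tau\zeta\le1$.

Put $\Delta_s=\hat\mu_s-(\hat\mu_s1)\pi_s$. Writing $\hat\mu_{s-1}=(\hat\mu_{s-1}1)\pi_{s-1}+\Delta_{s-1}$ and using independence, we obtain

$$[\![\hat\mu_{s-1}V_s]\!]\le C\big(\mathcal E_s(\pi_{s-1})+\gamma\big)+\zeta[\![\Delta_{s-1}]\!].\tag{18}$$

The measure $\Delta_s$ equals the right side of (17) with each $Q$ replaced by $\bar Q$. The first term then vanishes if $s_0=0$. By (A2), $[\![\Delta_s]\!]\le u_s$, where

$$u_{s_0}=A\mathbf 1\{s_0>0\},\qquad u_s=\rho u_{s-1}+A[\![\hat\mu_{s-1}V_s]\!].$$

For large $n$, we have $\rho+A\zeta\le\bar\rho:=(1+\rho)/2$. Inserting (18) and iterating gives

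$$[\![\Delta_t]\!]\le A\bar\rho^{\,\tau}+C\sum_{s=s_0+1}^t\bar\rho^{\,t-s}\big(\mathcal E_s(\pi_{s-1})+\gamma\big).\tag{19}$$

**Step 3: the denominator.** Let $p=2/\kappa$, which exceeds 4. For a random function $f$, write $|f|_p=\sup_x\|f(x)\|_{L^p}$. We claim that if $f$ is independent of $V_s$, then

$$|V_sf|_p\le C\zeta|f|_p.\tag{20}$$

For the mean of $V_s$, this follows from the total variation bound in Step 1 and Minkowski's inequality. The centered part of $V_sf(x)$ is $\sum_iw_{s,i}(\delta_x)Z_i$. Here the $Z_i$ are independent and centered given $f$, and $\|Z_i\|_{L^p}\le2(A+1)|f|_p$. The Marcinkiewicz–Zygmund inequality, applied given $f$, and then Minkowski's inequality yield

$$\Big\|\sum_iw_iZ_i\Big\|_{L^p}\le C\Big\|\Big(\sum_iw_i^2Z_i^2\Big)^{1/2}\Big\|_{L^p}\le C\|w\|_2\,|f|_p.$$

Since $\|w_s(\delta_x)\|_2\le Cn^{-\kappa}$, this proves (20).

Now put $f_s=\hat Q_{s+1}\cdots\hat Q_t1$, with $f_t=1$. Telescoping in the other direction gives

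$$f_s=Q_{s,t}1+\sum_{i=s+1}^tQ_{s,i-1}V_if_i.$$

By (20) and backward induction, $|f_s|_p\le2A$ for $s_0\le s\le t$ when $n$ is large. Since $\hat\mu_t1=Uf_{s_0}$, it follows that

$$\|\hat\mu_t1-UQ_{s_0,t}1\|_{L^p}\le C\tau\zeta.$$

We have $UQ_{s_0,t}1\ge1/A$ and $\tau\gamma\le\gamma^{1/2}$. Markov's inequality therefore gives

$$\Pr\Big\{\hat\mu_t1<\frac1{2A}\Big\}\le C(\tau\zeta)^p\le C(\tau^pn^{-2}+\gamma^{p/2})\le C(n^{-1}+\gamma^2).\tag{21}$$

**Step 4: conclusion.** The embedding $m_{\pi_t}$ lies in the unit ball, so the final projection does not increase the error. Outside the event in (21), the error is at most $2A\|m_{\Delta_t}\|_{\mathcal H}$. On that event, it is at most 2. The conditional mean squared error is thus at most

$$4A^2[\![\Delta_t]\!]^2+C(n^{-1}+\gamma^2).$$

Remove the conditioning. Apply Minkowski's inequality and Lemma 3 to (19), and note that $\bar\rho^{\,\tau}\le Cn^{-1/2}$. This gives

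$$\mathbf E\|\hat m_t-m_{\pi_t}\|_{\mathcal H}^2\le C(\varepsilon_{n,R}^2+\gamma^2),$$

with $C$ independent of $t$ and $T$. ∎
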